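# THE MYOPIC STRATEGY FOR THE BERNOULLI TWO-ARMED BANDIT WHEN THE SUM OF THE SUCCESS PROBABILITIES IS KNOWN

Claude

*Autonomous unpublished manuscript*

Two Bernoulli experiments have unknown success probabilities $\rho$ and $\lambda$, and $N$ trials are to be shared between them sequentially. It is shown that if $\rho+\lambda$ is known, then the expected number of successes under the myopic strategy is within an absolute constant of the Bayes optimum, whatever the sum, the prior distribution, and $N$. For priors on a given convex subset of the unit square, the worst loss over horizons up to $N$ is either zero or of exact order $1$, $N^{1/2}$, or $N$, and the four cases are identified. For priors on a $C^2$ curve of negative slope which crosses the diagonal, the loss is bounded if and only if the crossing is at a right angle.

*Key words and phrases.* Bayes risk, martingale central limit theorem, myopic strategy, sequential allocation, two-armed bandit problem.

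**1. Introduction.** Suppose each of $N$ trials may be made on either of two Bernoulli experiments, $\mathscr E_1$ and $\mathscr E_2$, whose success probabilities $(\rho,\lambda)$ have a prior distribution. The myopic strategy always takes the experiment with the larger posterior mean. It maximizes the expected number of successes if $\rho+\lambda=1$ (Bradt, Johnson and Karlin [3]), or if the prior is concentrated at two points $(a,b)$ and $(b,a)$ (Feldman [4]). Kelley [6] considered any two points $(a,b)$ and $(c,d)$ on opposite sides of the diagonal. He found that the myopic strategy is optimal for two trials exactly when $a+b=c+d$, but that for three trials only the two earlier cases survive. The optimal rule for such priors with an infinite horizon was found by Keener [5].

Kelley's condition $a+b=c+d$ says that the sum $\rho+\lambda$ is known. This note asks what the condition is worth once there are more than two trials. It turns out to keep the total loss of the myopic strategy below an absolute constant, for every prior and every $N$ (Theorem 3.3). Among convex sets of parameter values which meet both sides of the diagonal, only those on which the sum is constant have bounded loss (Theorem 4.3).

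Greedy rules for experiments linked by a known structure have been studied by Mersereau, Rusmevichientong and Tsitsiklis [9], by Atan, Tekin and van der Schaar [1], and by Slivkins, Xu and Zuo [10], who mention a known sum as a favorable example. Their finite-horizon bounds concern the shortfall from a player who knows the parameters. When the sum is known, that shortfall can be of order $N^{1/2}$ even for the optimal strategy. The comparison here is with the optimal strategy itself. The proof rests on Le Cam's [8] idea of replacing a likelihood by a normal one and on Lindeberg's replacement method. The heat equation was applied to the case $\rho+\lambda=1$ by Kobzar and Kohn [7].

**2. The model and the loss of the myopic strategy.** Let $s_k=1$ if trial $k$ is made on $\mathscr E_1$ and $s_k=-1$ if it is made on $\mathscr E_2$, and let $B_k\in\{0,1\}$ be the result. A strategy chooses $s_k$ as a function of the earlier results. Let $\xi$ be the prior distribution, $\mathscr F_t$ the history of the first $t$ trials, and $m_t=E(\rho-\lambda\mid\mathscr F_t)$. The myopic strategy takes $s_{t+1}=1$ if and only if $m_t\ge0$.

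Let $V_N(\xi)$ and $W_N(\xi)$ be the expected numbers of successes in $N$ trials under the optimal and the myopic strategies. For a subset $S$ of the unit square, put

$$L_N(S)=\sup\{V_j(\xi)-W_j(\xi): j\le N,\ \xi\text{ concentrated on }S\}.$$

With $x^+=\max\{x,0\}$, define for any strategy

$$r_t=E\min\{E[(\rho-\lambda)^+\mid\mathscr F_t],\ E[(\lambda-\rho)^+\mid\mathscr F_t]\}.$$

This is the Bayes risk of naming the better experiment after $t$ trials. The two conditional expectations differ by $m_t$, so the expected gain of the strategy is

$$NE\max\{\rho,\lambda\}-\sum_{t=0}^{N-1}r_t-\sum_{t=0}^{N-1}E[\,|m_t|;\ s_{t+1}m_t<0\,].\tag{2.1}$$

The last sum vanishes for the myopic strategy. Another strategy can therefore do better only by reducing the risks $r_t$.

These risks will be expressed through likelihood ratios. Fix $p\in(0,1)$, and let $P_0$ and $E_0$ refer to the parameter point $(p,p)$. Put

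$$v=p(1-p),\qquad n=tv,\qquad \tau=\frac{\rho-\lambda}{2v},\qquad \chi=\frac{\rho+\lambda-2p}{2v}.$$

Under $P_0$, whatever the strategy, the variables $\zeta_k=s_k(B_k-p)$ are martingale differences with $|\zeta_k|\le1$ and conditional variance $v$. Let

$$Z=\sum_{k\le t}\zeta_k,\qquad Z'=\sum_{k\le t}(B_k-p),\qquad Q=\sum_{k\le t}\zeta_k^2=n+(1-2p)Z'.$$

The likelihood ratio of $(\rho,\lambda)$ to $(p,p)$ after $t$ trials is

$$\Lambda=\prod_{k\le t}(1+\tau_k\zeta_k),\qquad\text{where }\tau_k=\tau+s_k\chi.\tag{2.2}$$

For a nonnegative function $\ell$ of $(\rho,\lambda)$, let

$$\Psi(\ell)=\min\Big\{\int_{\tau>0}|\tau|\,\ell\,d\xi,\ \int_{\tau<0}|\tau|\,\ell\,d\xi\Big\}.$$

Then $r_t=2vE_0\Psi(\Lambda)$. The functional $\Psi$ is monotone and positively homogeneous, and

$$|\Psi(\ell)-\Psi(\ell')|\le\int|\tau|\,|\ell-\ell'|\,d\xi,\tag{2.3}$$

$$\Psi(\ell)\le\int_{\tau z\le0}|\tau|\,\ell\,d\xi\qquad\text{for every real }z.\tag{2.4}$$

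Let $G$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. The risk $r_t$ will be compared with

$$g_t=2vE\,\Psi\big(\exp\{\tau n^{1/2}G-\tau^2n/2\}\big).\tag{2.5}$$

This is the corresponding risk for one normal observation with mean $t(\rho-\lambda)/2$ and variance $tv$. It does not involve the strategy.

**3. The expected gain when the sum is known.** For $K\ge1$, let $S(p,K)$ be the set of points in the unit square at which

$$|\tau|\le K,\qquad |\chi|\le K\tau^2,\qquad |\chi|\le(1-1/K)|\tau|.\tag{3.1}$$

On this set $\tau_k$ has the sign of $\tau$, and $|\tau|/K\le|\tau_k|\le2|\tau|$. On the line $\rho+\lambda=2p$ one has $\chi=0$ and $|\tau|\le\min\{p,1-p\}/v\le2$. So this line is contained in $S(p,2)$ for every $p$.

A normal approximation to $Z$ with error of order $n^{-1/2}$ will be needed. The general bound for the distribution function of such a martingale contains an additional logarithm (Bolthausen [2]), which would be too much here. For the following test functions the logarithm can be avoided.

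THEOREM 3.1. *Let $Z$ be the sum of $t$ martingale differences, each bounded in absolute value by $1$ and having the constant conditional variance $v$. Suppose $n=tv\ge1$. There is an absolute constant $C$ such that, for every real $u$,*

$$\big|E(n^{-1/2}Z-u)^+-E(G-u)^+\big|\le Cn^{-1/2}(1+|u|)^{-4}.$$

PROOF. Let $k(x)=(12+x^2)^{-2}$. Then

$$k''+xk'=(12+x^2)^{-3}\Big(-4-4x^2+\frac{24x^2}{12+x^2}\Big)\le-\frac k3.$$

For $s\ge1$, put $h(s,z)=E(z+s^{1/2}G)^+$ and $b(s,z)=k(s^{-1/2}z)$. Then $h_{zz}=s^{-1/2}\varphi(s^{-1/2}z)$, and differentiation gives

$$\tfrac12h_{zz}-h_s=0,\qquad |h_{zzz}|+|h_{ss}|\le Cs^{-1}b,$$

$$\tfrac12b_{zz}-b_s\le-\frac b{6s},\qquad |b_{zzz}|+|b_{ss}|\le Cs^{-3/2}b.$$

Also, $b$ changes by a bounded factor when $s$ and $z$ change by at most $1$. Suppose $|\zeta|\le1$, $E\zeta=0$ and $E\zeta^2=v$, so that $E|\zeta|^3\le v\le1$. Taylor's formula gives an absolute constant $C_1$ for which

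$$|Eh(s,z+\zeta)-h(s+v,z)|\le C_1vs^{-1}b(s,z),$$

$$Eb(s,z+\zeta)-b(s+v,z)\le\big(-\tfrac16+C_1s^{-1/2}\big)vs^{-1}b(s,z).$$

Fix $s_0\ge\max\{1,(12C_1)^2\}$. Then fix $A\ge12C_1$ so large that $0\le h(s_0,z)-z^+\le Ab(s_0,z)$ for all $z$. Both of the functions $f=Ab\pm h$ satisfy $Ef(s,z+\zeta)\le f(s+v,z)$ for $s\ge s_0$. Applying this conditionally $t$ times, with $z_0=-un^{1/2}$, one obtains

$$|Eh(s_0,z_0+Z)-h(s_0+n,z_0)|\le Ab(s_0+n,z_0)-AEb(s_0,z_0+Z).$$

By the choice of $A$ it follows that

$$|E(z_0+Z)^+-h(s_0+n,z_0)|\le Ab(s_0+n,z_0)\le Ck(u).$$

Finally, $h_s=\frac12h_{zz}$ shows that

$$0\le h(s_0+n,z_0)-h(n,z_0)\le\tfrac12s_0\,\varphi\big(u(1+s_0)^{-1/2}\big)\le Ck(u).$$

Division by $n^{1/2}$ completes the proof. □

The next theorem shows that the choice of strategy has very little effect on $r_t$. In its statement and proof, $C$ and $\kappa$ denote positive constants which depend only on $K$ and may change from line to line.

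THEOREM 3.2. *Suppose $\xi$ is concentrated on $S(p,K)$ and $n=tv\ge1$. Then for every strategy*

$$|r_t-g_t|\le Cv\,n^{-1/2}\int|\tau|e^{-\kappa\tau^2n}\,d\xi.$$

PROOF. Write $y=\tau n^{1/2}$. Call a quantity *negligible* if its absolute value is at most $Cn^{-1/2}\int|\tau|e^{-\kappa y^2}d\xi$. Let $\Lambda^*=\exp\{\tau Z-y^2/2\}$. It will be shown first that $E_0|\Psi(\Lambda)-\Psi(\Lambda^*)|$ is negligible, and then that replacing $Z$ by $n^{1/2}G$ has a negligible effect.

Choose $\kappa_0\in(0,\frac12]$ so that $\log(1+x)\le x-\kappa_0x^2$ for $-1<x\le2K$. Put

$$\beta=\frac{\kappa_0}{4K^2},\qquad\varepsilon=\frac\beta{8K},\qquad T=1+\frac{|Z|+|Z'|}{n^{1/2}},\qquad\mathscr A=\{T\le\varepsilon n^{1/2}\}.$$

(i) *The complement of $\mathscr A$.* Since $e^x\le1+x+x^2$ for $|x|\le1$, both $E_0e^{wZ}$ and $E_0e^{wZ'}$ are at most $e^{w^2n}$ for $|w|\le1$. Taking $w=\pm n^{-1/2}$ and $w=\pm\varepsilon/8$ gives

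$$E_0T^3\le C,\qquad P_0(\mathscr A^c)\le4e^{-\varepsilon^2n/64}.\tag{3.2}$$

(The second bound is trivial when $n<4/\varepsilon^2$.)

Now let $P$ refer to a fixed point of $S(p,K)$ with $\tau\ne0$. By (2.2), the conditional mean of $\zeta_k\operatorname{sgn}\tau$ under $P$ is $v|\tau_k|\ge v|\tau|/K$, and its conditional second moment is at most $(1+2K)v$. Hence, for $w=|\tau|/(2K(1+2K))$,

$$P(\tau Z\le0)\le\exp\{-wn|\tau|/K+w^2(1+2K)n\}=e^{-\kappa\tau^2n}.\tag{3.3}$$

Also $E_0\Lambda^2\le e^{4\tau^2n}$, so (3.2) and the Schwarz inequality give

$$P(\mathscr A^c)\le2\exp\{2\tau^2n-\varepsilon^2n/128\}.$$

Use this bound if $\tau^2\le\varepsilon^2/512$, and (3.3) otherwise. Since $y^2\le K^2n$, the result is

$$P(\tau Z\le0,\ \mathscr A^c)\le Ce^{-\kappa n}\le Cn^{-1/2}e^{-\kappa y^2}.$$

By (2.4) with $z=Z$, the expectation $E_0[\Psi(\Lambda);\mathscr A^c]$ is therefore negligible. The same is true of $E_0[\Psi(\Lambda^*);\mathscr A^c]$, because of (3.2) and because (2.4) gives $\Psi(\Lambda^*)\le\int|\tau|e^{-y^2/2}d\xi$.

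(ii) *The event $\mathscr A$.* Here $|Z'|\le\varepsilon n$ and $n/2\le Q\le2n$. Since $\sum\tau_k\zeta_k=\tau Z+\chi Z'$,

$$\log\Lambda\le\tau Z+K\tau^2|Z'|-\kappa_0K^{-2}\tau^2Q\le\tau Z-\beta y^2.$$

As $\beta<\frac12$, it follows that

$$\max\{\Lambda,\Lambda^*\}\le\exp\{\tau Z-\beta y^2\}.\tag{3.4}$$

If $|\tau|\le\frac14$, then $|\tau_k\zeta_k|\le\frac12$ and $|\tau_k^2-\tau^2|\le3K|\tau|^3$. Expansion of the logarithms in (2.2) then gives

$$|\log\Lambda-\log\Lambda^*|\le|\chi Z'|+\tfrac12\tau^2|Q-n|+C|\tau|^3Q\le Cn^{-1/2}(y^2T+|y|^3).\tag{3.5}$$

Call a parameter point *near* if $|y|\le2T/\beta$, and *far* otherwise. At a far point $\tau Z\le|y|T\le\beta y^2/2$, and so

$$|\Lambda-\Lambda^*|\le Cn^{-1/2}|y|^3e^{-\beta y^2/2}.\tag{3.6}$$

For $|\tau|\le\frac14$ this follows from (3.4) and (3.5). For $|\tau|>\frac14$ it follows from (3.4) alone, since then $n^{-1/2}|y|^3\ge1/64$.

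Let $\Lambda^\circ$ equal $\Lambda$ at near points and $\Lambda^*$ at far points. By (2.3) and (3.6), $\Psi(\Lambda)-\Psi(\Lambda^\circ)$ is negligible.

At a near point $|\tau|\le2\varepsilon/\beta\le\frac14$. So (3.5) shows that $e^{-\eta}\Lambda^*\le\Lambda^\circ\le e^\eta\Lambda^*$ at every point, where $\eta=Cn^{-1/2}T^3$. Monotonicity and homogeneity of $\Psi$, followed by (2.4) and (3.4), now yield

$$|\Psi(\Lambda^\circ)-\Psi(\Lambda^*)|\le\eta\max\{\Psi(\Lambda^\circ),\Psi(\Lambda^*)\}\le\eta\int|\tau|e^{-\beta y^2}d\xi.$$

By (3.2), the expectation of the right side is negligible.

(iii) *Replacement of $Z$.* Write $\Psi(\Lambda^*)=F(n^{-1/2}Z)$, where $F=\min\{F_+,F_-\}$ and

$$F_\pm(x)=\int_{\pm\tau>0}|\tau|e^{xy-y^2/2}\,d\xi.$$

If either function vanishes, then $F=0$ and there is nothing to prove. Otherwise $F_+$ increases from $0$ to $\infty$, $F_-$ decreases from $\infty$ to $0$, and they cross at a single point $x^*$.

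Put $M=\int|\tau|e^{-y^2/8}d\xi$. By (2.4), $F\le M$. Splitting the integral at $|y|=4|x|$ gives, for $j=1,2$,

$$|F_\pm^{(j)}(x)|\le(4|x|)^jF_\pm(x)+\int|\tau||y|^je^{-y^2/4}d\xi\le(4|x|)^jF_\pm(x)+CM.$$

Apply this to whichever of $F_+$ and $F_-$ equals $F$. It follows that the measure $F''$ consists of a nonnegative density bounded by $C(1+|u|)^2M$, together with an atom at $x^*$ of absolute size at most $C(1+|x^*|)M$.

Since $F$ and $F'$ vanish at $-\infty$, one has $F(x)=\int(x-u)^+F''(du)$. Theorem 3.1 therefore gives

$$|E_0F(n^{-1/2}Z)-EF(G)|\le Cn^{-1/2}\int(1+|u|)^{-4}|F''|(du)\le Cn^{-1/2}M.$$

This is negligible, and $g_t=2vEF(G)$. □

The errors may now be added. For every $\tau\ne0$,

$$\sum_{t\ge1}v(tv)^{-1/2}|\tau|e^{-\kappa\tau^2tv}\le\int_0^\infty|\tau|s^{-1/2}e^{-\kappa\tau^2s}\,ds=(\pi/\kappa)^{1/2},$$

and the last quantity does not depend on $\tau$. There are at most $1+1/v$ values of $t$ with $tv<1$, and for each of them $r_t$ and $g_t$ lie in $[0,2vK]$. Hence

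$$\sum_{t=0}^\infty\ \sup_{\text{strategies}}|r_t-g_t|\le C_K,\tag{3.7}$$

where $C_K$ depends only on $K$. Together with (2.1), this proves the following theorem.

THEOREM 3.3. *If $\xi$ is concentrated on $S(p,K)$, then for every $N$*

$$\Gamma_N-C_K\le W_N(\xi)\le V_N(\xi)\le\Gamma_N+C_K,\qquad\text{where }\Gamma_N=NE\max\{\rho,\lambda\}-\sum_{t=0}^{N-1}g_t.$$

*In particular, there is an absolute constant $C$ such that*

$$V_N(\xi)-W_N(\xi)\le C$$

*for every $\gamma\in(0,2)$, every prior $\xi$ on the line $\rho+\lambda=\gamma$, and every $N$.*

Because (3.7) is a sum of absolute values, the same bound on the loss holds if the trials are given any summable weights in $[0,1]$. This includes geometric discounting.

The theorem also determines the minimax value of the regret, $N\max\{\rho,\lambda\}$ minus the expected gain, on the line $\rho+\lambda=2p$. If randomized strategies are allowed, the minimax theorem identifies this value with $\sup_\xi[NE\max\{\rho,\lambda\}-V_N(\xi)]$. By (2.4),

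$$g_t\le\int2v|\tau|\,\Phi\big(-|\tau|(tv)^{1/2}\big)\,d\xi,$$

with equality when $\xi$ gives equal mass to two points $\pm\tau$. All values $|\tau|\le1$ are available, and replacing the sum over $t$ by an integral costs at most $v|\tau|\le\frac12$. So, up to an absolute constant, the minimax regret is

$$(Nv)^{1/2}\max_{y>0}\ 2y\int_0^1\Phi(-ys^{1/2})\,ds.$$

The maximum is about $0.530$. For the leading term when $p=\frac12$, see [7]. Thus the myopic strategy stays within a constant of the optimum even for priors under which the regret of every strategy is of order $N^{1/2}$.

**4. Conditions for bounded loss of the myopic strategy.** The myopic strategy is least successful when one experiment gives no information. Suppose $S$ contains points $(a,b)$ and $(c,d)$ with $b>a$, $c>d$ and $a=c$. Give both points positive probability, with so much on $(c,d)$ that $m_0>0$. The myopic strategy then uses $\mathscr E_1$ forever and gains $Na$. A strategy which makes $\lceil N^{1/2}\rceil$ trials on $\mathscr E_2$, and thereafter uses the experiment that appears better, gains $NE\max\{\rho,\lambda\}-o(N)$. The case $b=d$ is similar. Since $L_N(S)\le N$ always,

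$$L_N(S)\ \text{is of exact order } N\ \text{if } a=c \text{ or } b=d.\tag{4.1}$$

The next theorem treats experiments which are both informative, but unequally so.

THEOREM 4.1. *Let $p\in(0,1)$, and suppose the following conditions hold.*

(i) *There are signs $\sigma_1,\sigma_2$ and a constant $\eta>0$ such that, at every point of $S$ off the diagonal,*

$$\sigma_1\frac{\rho-p}{\rho-\lambda}\ge\eta,\qquad\sigma_2\frac{\lambda-p}{\rho-\lambda}\ge\eta.$$

(ii) *For every small $\delta>0$, $S$ contains points $(a,b)$ and $(c,d)$ with $b-a=c-d=\delta$. As $\delta\to0$ these points tend to $(p,p)$, and*

$$\frac{(c-a)^2}{v\delta^2}\to I_1,\qquad\frac{(b-d)^2}{v\delta^2}\to I_2,$$

*where $I_1$ and $I_2$ are finite, positive, and unequal.*

*Then $L_N(S)$ is of exact order $N^{1/2}$.*

PROOF. Add up $B_k-p$ over the first $t$ trials, multiplying by $\sigma_i$ when $\mathscr E_i$ is used. By (i) and the Azuma–Hoeffding inequality, the probability that this sum fails to have the sign of $\rho-\lambda$ is at most $\exp\{-2t\eta^2(\rho-\lambda)^2\}$. The Bayes risk is no larger than the risk of deciding by this sign, so for $t\ge1$

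$$r_t\le E\big[\,|\rho-\lambda|\,e^{-2t\eta^2(\rho-\lambda)^2}\big]\le\eta^{-1}t^{-1/2}.$$

The upper bound follows from (2.1).

For the lower bound, give probability $\frac12$ to each of the points in (ii), and let $x_t$ be the posterior probability of $(c,d)$. Put

$$q_1(x)=(1-x)/I_1,\qquad q_2(x)=x/I_2,\qquad q_*=\min\{q_1,q_2\}.$$

A trial on $\mathscr E_i$ has conditional expected regret $\delta I_iq_i(x_t)$. Bayes' formula shows that after such a trial

$$E[(x_{t+1}-x_t)^2\mid\mathscr F_t]=\delta^2I_i\,x_t^2(1-x_t)^2(1+o(1)),\tag{4.2}$$

and that $x_{t+1}/x_t$ and $(1-x_{t+1})/(1-x_t)$ are both $1+o(1)$. Here and below, $o(1)$ refers to $\delta\to0$ and is uniform in $x_t$.

Let $q_m$ equal $q_1$ on $[\frac12,1]$ and $q_2$ on $[0,\frac12)$; this is the function selected by the myopic strategy. Since $I_1\ne I_2$, one has $q_m>q_*$ on an interval with endpoint $\frac12$. Choose a continuous $q^*$ with $q_*\le q^*\le q_m$ which differs from $q_*$ but agrees with it near $0$ and $1$. For $q=q_*$ or $q^*$, define

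$$U_q(x)=2\int_0^1\min\{x,z\}\,(1-\max\{x,z\})\,\frac{q(z)}{z^2(1-z)^2}\,dz.$$

The ratio $q(z)/(z(1-z))$ extends to a positive continuous function on $[0,1]$. Consequently

$$0\le U_q(x)\le C\big[-x\log x-(1-x)\log(1-x)\big]\le C'[x(1-x)]^{1/2}.$$

Moreover $U_q''=-2q/(x^2(1-x)^2)$, and $\Delta=U_{q^*}(\frac12)-U_{q_*}(\frac12)$ is positive. By (4.2) and Taylor's formula, a trial on $\mathscr E_i$ gives

$$E[U_q(x_t)-U_q(x_{t+1})\mid\mathscr F_t]=\delta^2I_i\,q(x_t)(1+o(1)).$$

Sum this over $t$. The strategy which always takes the experiment with the smaller $q_i(x_t)$ has regret at most

$$(1+o(1))\,\delta^{-1}U_{q_*}(\tfrac12),$$

while the myopic strategy has regret at least

$$(1-o(1))\,\delta^{-1}\big[U_{q^*}(\tfrac12)-EU_{q^*}(x_N)\big].$$

A trial on $\mathscr E_1$ multiplies the conditional expectation of $[x_t(1-x_t)]^{1/2}$ by

$$(ac)^{1/2}+[(1-a)(1-c)]^{1/2}\le1-(c-a)^2/8,$$

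and similarly for $\mathscr E_2$. Hence $EU_{q^*}(x_N)\le C'e^{-\kappa N\delta^2}$ for some $\kappa>0$ and all small $\delta$. Take $\delta=AN^{-1/2}$, with $A$ so large that $C'e^{-\kappa A^2}\le\Delta/2$. The two regrets then differ by at least $(\Delta/2-o(1))N^{1/2}/A$. □

Theorems 3.3 and 4.1 show that, on a smooth decreasing curve, Kelley's condition is needed only to first order and only at the diagonal.

THEOREM 4.2. *Let $S$ be the graph $\lambda=f(\rho)$ of a $C^2$ function from a closed interval $J\subset[0,1]$ into $[0,1]$. Suppose $f'<0$ on $J$ and $f(p)=p$ at an interior point $p$ of $J$. If $f'(p)=-1$, then $L_N(S)$ is bounded. Otherwise it is of exact order $N^{1/2}$.*

PROOF. On $S$ the numbers $\rho-p=v(\tau+\chi)$ and $p-\lambda=v(\tau-\chi)$ have the same sign, and their ratio is bounded away from $0$ and $\infty$. This gives the first and third inequalities in (3.1) for large $K$. It also gives condition (i) of Theorem 4.1, with $\sigma_1=1$ and $\sigma_2=-1$.

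If $f'(p)=-1$, then $\rho+\lambda-2p=O((\rho-p)^2)$, which gives the second inequality in (3.1). So Theorem 3.3 applies. Otherwise condition (ii) of Theorem 4.1 holds, with $I_2/I_1=f'(p)^2\ne1$. □

Now let $S$ be convex. If $S$ lies in one of the closed halves of the square cut off by the diagonal, then $L_N(S)=0$. So suppose $S$ has points strictly on both sides.

If $S$ is not contained in a line, then its interior meets the diagonal, and (4.1) applies. Otherwise $S$ is a segment of a line

$$(\rho,\lambda)=(p,p)+s(k_1,k_2),\qquad k_1-k_2=1,\quad0<p<1,$$

and it contains the points with $|s|$ small. If $k_1k_2=0$, then (4.1) applies again. If $k_1k_2\ne0$ and $k_1\ne-k_2$, then Theorem 4.1 applies, with $\sigma_i=\operatorname{sgn}k_i$ and $I_i=4k_i^2/v$.

There remains the case $k_1=-k_2$, in which $\rho+\lambda=2p$ and Theorem 3.3 applies. If $p=\frac12$, the $\zeta_k$ are independent and equal to $\pm\frac12$ with equal probability under $P_0$. Then $r_t$ is the same for all strategies, and $L_N(S)=0$ by (2.1), as in [3].

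If $p\ne\frac12$, choose $(a,b)$ and $(c,d)$ in $S$ with $b>a$, $c>d$ and $(c,d)\ne(b,a)$. Consider the prior on these two points for which $m_0=0$. By Theorem 4.2 of [6], one experiment is strictly better than the other as the first of three trials. By continuity it remains so for a nearby prior at which the myopic strategy chooses the other experiment. Hence $L_3(S)>0$.

These conclusions are collected in the final theorem.

THEOREM 4.3. *Let $S$ be a convex subset of the unit square. If $\rho\ge\lambda$ throughout $S$, or $\rho\le\lambda$ throughout $S$, then $L_N(S)=0$ for all $N$. Otherwise exactly one of the following four cases occurs.*

(i) *$S$ lies on the line $\rho+\lambda=1$, and $L_N(S)=0$ for all $N$.*

(ii) *$S$ lies on a line $\rho+\lambda=\gamma$ with $\gamma\ne1$, and $0<L_3(S)\le L_N(S)\le C$ for all $N\ge3$, where $C$ is an absolute constant.*

(iii) *$S$ lies on a line which is neither parallel to an axis nor perpendicular to the diagonal, and $L_N(S)$ is of exact order $N^{1/2}$.*

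(iv) *$S$ lies on a line parallel to an axis or has an interior point, and $L_N(S)$ is of exact order $N$.*

The proof gives no useful numerical value for the constant in (ii), and its best value is not determined here. Neither is the least smoothness of $f$ under which the first conclusion of Theorem 4.2 remains true.
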